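# The Value of the Order Book Beyond a Single Asset

Claude

*Autonomous unpublished manuscript*

## Abstract

Under order-book feedback, a market maker learns a trader's valuation only in the rounds without a trade. With one asset, this is known to be as good as full information: the regret is $\widetilde O(\sqrt T)$. We show that this equivalence fails once the trader can choose between two assets, and we determine what replaces it. For every fixed number $d\ge2$ of assets, the minimax regret is $\widetilde\Theta(T^{3/5})$. The upper bound holds with high probability, for any valuation distribution and adaptive market prices. The lower bound holds for bounded densities and constant prices, even if the book displays every untraded asset.

More generally, for every finite trading mechanism with noise traders, one spectral quantity gives the minimax regret under worst-case profit margins, up to logarithmic factors. For arbitrary families of two-contract menus, this yields a complete classification. The regret exponent is $1/2$, $1$, or $(3-2\beta)/(5-4\beta)$, where $\beta$ is the discrepancy exponent of the family. In particular, no exponent lies strictly between $1/2$ and $3/5$, and $2/3$ never occurs.

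## 1. Introduction

A market maker stands ready to trade at posted prices, and the quality of those prices depends on what it knows about its counterparties (Glosten and Milgrom, 1985). Dealers rarely quote one instrument. They quote neighboring maturities, related funds and several order sizes, and a client who dislikes one price will often take another.

Cesa-Bianchi et al. (2025) cast the single-asset problem as regret minimization. They proved that the optimal rate is $T^{2/3}$ when the maker sees only its own trades and the market price. Maran and Restelli (2026) added the order book, which displays the taker's valuation whenever no trade occurs. They obtained $\widetilde O(\sqrt T)$ regret for stochastic and mean-reverting prices and $\widetilde O(T^{2/3})$ for adversarial ones. Their broader goal was to understand how a market's information structure governs learning. Vischi et al. (2026) improved the adversarial rate to $\widetilde O(\sqrt T)$, and Maran et al. (2026) reached that rate under inventory constraints. Together, these results suggest that the book is worth as much as full information.

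In these models, a taker driven away by a slightly worse price lands in the book. With two assets, she may switch to the other asset and stay invisible. The maker can still see her by withdrawing its quotes, but then it earns nothing. We ask what the book is worth in such markets.

### 1.1 Original contribution

We answer this question in three settings.

1. **Finitely many quotes.** We define the *censored dimension* $\kappa(\alpha)$ of a trading mechanism and let $\alpha_T$ solve $\kappa(\alpha)=\alpha^2T$. One algorithm has regret $\widetilde O(T\alpha_T)$ against adaptive adversaries (Theorem 1). In every market with noise traders, this is optimal for worst-case margins (Theorem 2).
2. **Several assets.** With bid and ask prices on $d\ge2$ assets, the minimax regret is $\widetilde\Theta(T^{3/5})$ (Theorems 3 and 4). The exponent does not depend on $d$. The upper bound also covers bundles, several order sizes and several takers per round.
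3. **Arbitrary menus.** For any family of two-contract menus, we compute the regret exponent from the combinatorial discrepancy of the family (Theorem 5).

The algorithmic idea is to let each trade predict how the taker would have answered the other quotes, and to use the book only to correct that prediction. Bandit methods that use only trades, and label-efficient methods that use only withdrawals, do not get below $T^{2/3}$. The combination does.

## 2. Setting

A *market* has $n$ contracts, a set $\mathcal P$ of quotes, a set $\mathcal V$ of taker types, and a known choice rule $c:\mathcal P\times\mathcal V\to\{0,1,\dots,n\}$. Choice $0$ means no trade.

In round $t$, the environment picks a type $V_t$ and margins $u_t(p,z)$. It may use the whole past, but not the maker's current randomization. The maker posts $P_t$, the taker chooses $Z_t=c(P_t,V_t)$, and the maker earns $u_t(P_t,Z_t)$. Three assumptions hold throughout.

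**Assumption 1 (Bounded margins).** $u_t(p,z)\in[-1,1]$ and $u_t(p,0)=0$.

**Assumption 2 (Withdrawal).** $\mathcal P$ contains a null quote $\bot$ with $c(\bot,\cdot)=0$, and at least one other quote.

**Assumption 3 (Order book).** After round $t$, the maker sees $Z_t$ and $u_t$. It also sees $V_t$ if $Z_t=0$.

With $r_t(p)=u_t(p,c(p,V_t))$, the regret is
$$R_T=\sup_{p\in\mathcal P}\sum_{t=1}^T r_t(p)-\sum_{t=1}^T r_t(P_t).$$
For i.i.d. types and constant margins, the *pseudo-regret* is $T\sup_p\mathbb E r_1(p)-\mathbb E\sum_t r_t(P_t)$. It is at most $\mathbb E R_T$.

In a *posted-price market*, the non-null quotes form any subset of $[-1,1]^n$ and types lie in $\mathbb R^n$. The taker maximizes $v_z-p_z$, where $v_0=p_0=0$, and breaks ties by a fixed priority order. The margins are $u_t(p,z)=p_z-m_{t,z}$, so seeing $u_t$ means seeing the cost vector $m_t$.

Our main example is the *$d$-asset market*. The maker posts $0\le b_i\le a_i\le1$ for each asset $i$, and the valuations $V_t$ and market prices $M_t$ lie in $[0,1]^d$. The taker picks the best of these options:

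- **Sell asset $i$.** Her surplus is $b_i-V_{t,i}$, and the maker earns $M_{t,i}-b_i$.
- **Buy asset $i$.** Her surplus is $V_{t,i}-a_i$, and the maker earns $a_i-M_{t,i}$.
- **Abstain.** Both get zero.

This is a posted-price market with $n=2d$, in which a sale has price $-b_i$, value $-V_{t,i}$ and cost $-M_{t,i}$. For $d=1$ it is the model of Maran and Restelli (2026), whose quote $(0,1)$ plays the role of $\bot$. Bundles, order sizes and several simultaneous takers fit after rescaling, by treating each possible joint trade as one contract.

We write $C$ for absolute constants and $C_n$ for constants depending only on $n$. Their values may change between occurrences.

## 3. Markets with Finitely Many Quotes

Let $N=|\mathcal P|$ be finite. By merging types that always choose alike, we may take $\mathcal V$ finite as well.

Suppose the maker withdraws with probability $\alpha\in(0,1]$ and otherwise draws a quote from a distribution $\pi$. Then type $v$ appears in the book with probability
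$$\rho_\pi(v)=\alpha+(1-\alpha)\,\pi\{p:c(p,v)=0\}.$$
Let $\mathcal I=\mathcal P\times\{1,\dots,n\}$. For $i=(p,z)\in\mathcal I$, write $\pi(i)=\pi(p)$ and $h_v(i)=\mathbf 1\{c(p,v)=z\}$. For a distribution $\nu$ on types, define the matrix
$$G(i,v)=h_v(i)\sqrt{\pi(i)\nu(v)/\rho_\pi(v)},$$
and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The **censored dimension** of the market is
$$\kappa(\alpha)=1+\max_{\pi,\nu}\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.$$
Informally, it counts the directions of demand that must be learned from trades because the book shows them too rarely.

The function $\kappa$ is continuous and non-increasing. Since $\|G\|_F^2\le1/\alpha$, we have $1\le\kappa(\alpha)\le1+1/\alpha$. We assume $T\ge12$ from now on, so the equation
$$\kappa(\alpha_T)=\alpha_T^2\,T$$
has a unique solution $\alpha_T\in[T^{-1/2},1/2]$.

### 3.1 Algorithm

A *kernel* is a function $L:\mathcal I\times\mathcal I\to\mathbb R$. Given $\pi$, we set
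$$Lf(i)=\sum_j\pi(j)L(i,j)f(j),\qquad \|f\|_\pi^2=\sum_i\pi(i)f(i)^2,\qquad \|L\|_\pi^2=\sum_{i,j}\pi(i)\pi(j)L(i,j)^2.$$
Trades give an unbiased estimate of $Lh_v$ without revealing $v$. The book supplies the residual $e_v=h_v-Lh_v$. The following result makes both parts small for all types at once.

**Proposition 1.** *Let $\alpha\le1/2$, $\kappa=\kappa(\alpha)$ and $J=\lceil\log_2(1/\alpha)\rceil$. For every $\pi$ with full support, there is a kernel such that, for all $v,i,j$,*
$$\|L\|_\pi^2\le J\kappa,\qquad \|e_v\|_\pi^2\le6J\kappa\,\rho_\pi(v),\qquad |L(i,j)|\le2\kappa/\alpha,\qquad |e_v(i)|\le3\kappa.$$

> **Algorithm 1: Predict from Trades, Correct from the Book (PTCB)**
>
> **Data:** withdrawal rate $\alpha\le1/2$. Set $\eta=\alpha/(8nJ\kappa)$ and $w_1\equiv1$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\pi_t\propto w_t$, and let $L$ be the kernel of Proposition 1 for $\pi_t$.
> 2. Post $\bot$ with probability $\alpha$. Otherwise post $P_t\sim\pi_t$.
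> 3. If $Z_t\ne0$, set $\widehat h_t=L(\cdot,(P_t,Z_t))/(1-\alpha)$. If $Z_t=0$, set $\widehat h_t=e_{V_t}/\rho_{\pi_t}(V_t)$.
> 4. Set $\widehat r_t(p)=\sum_{z=1}^n u_t(p,z)\widehat h_t(p,z)$ and $w_{t+1}(p)=w_t(p)/(1-\eta\widehat r_t(p))$.

**Theorem 1.** *Let $\delta\in(0,1)$, $\Lambda=n\log_2(T)\log(3N/\delta)$ and $\alpha=\min\{1/2,\alpha_T\sqrt\Lambda\}$. Against any adaptive environment, with probability at least $1-\delta$, PTCB satisfies*
$$R_T\le21\sqrt\Lambda\;T\alpha_T.$$

The converse requires takers who trade regardless of price.

**Assumption 4 (Noise traders).** For each contract $z\ge1$, some type $\xi_z$ chooses $z$ at every non-null quote.

**Theorem 2.** *Under Assumption 4, every algorithm has an oblivious environment in which*
$$\mathbb E R_T\ge\frac{T\alpha_T}{C_n\sqrt{\log T}}.$$
*Moreover, there is a constant $K_n$ such that, if $\kappa(\alpha_T)\ge K_n\log T$, the bound holds for the pseudo-regret, with i.i.d. types and constant margins announced in advance.*

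For fixed $n$, the two theorems determine the minimax regret of each such market within a factor $O(\log T\sqrt{\log(NT)})$. The next result shows that substitution between contracts is the only obstacle to the $\sqrt T$ rate.

**Corollary 1.** *Suppose that $c(\cdot,v)$ takes at most one nonzero value for each type $v$. Then $\kappa\le n+2$, and hence $T\alpha_T\le\sqrt{(n+2)T}$.*

**Computational complexity.** Each round solves at most $J$ convex programs, of size polynomial in $n$, $N$ and $|\mathcal V|$. The analysis remains valid if $\kappa$ is replaced by an upper bound, such as the one in Theorem 3.

## 4. Posted Prices on Several Assets

In a posted-price market, each choice is a conjunction of $n$ threshold comparisons. This forces the singular values of $G$ to decay quickly, whatever the distribution of valuations.

**Theorem 3.** *Consider any posted-price market with $n$ contracts.*

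*(a) If there are $N$ quotes and $\ell=1+\lceil\log_2N\rceil$, then $\kappa(\alpha)\le n\ell^n/\sqrt\alpha$. Against adaptive valuations and costs, PTCB therefore has $R_T\le21\sqrt\Lambda\,(n\ell^n)^{2/5}T^{3/5}$ with probability at least $1-\delta$.*

*(b) Let the quote set be arbitrary and the valuations i.i.d. with any law. The cost $m_t$ may depend on the past and on $V_t$. There is an algorithm that, with probability at least $1-\delta$, has*
$$R_T\le C_n\,T^{3/5}(\log T)^{2n/5}\log(T/\delta).$$

Part (a) covers markets with a tick size, and part (b) covers continuous prices with informed takers. Some restriction is needed, because continuous prices and adversarial valuations force linear regret even with full feedback (Vischi et al., 2026).

Theorem 2 chooses the margins, so it does not give a lower bound for the particular margins of bid and ask prices. With one asset, those margins do allow a faster rate. With two assets they do not.

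**Theorem 4.** *Consider the $d$-asset market with $d\ge2$ and $M_t\equiv0$. For every algorithm, there is a law of i.i.d. valuations under which the pseudo-regret is at least $T^{3/5}/C$. This holds even if, after each trade, the maker sees the valuations of all untraded assets. For $d=2$, the law has a density bounded by $180$.*

Here is the intuition for the exponent. Suppose $K$ values of $a_1-a_2$ look equally good, and one is secretly better by $\varepsilon$. Finding it through trades takes about $K/\varepsilon^2$ rounds, each costing $\varepsilon$. Finding it through the book takes only $1/(K\varepsilon^2)$ withdrawals, because the anomaly sits in a set of mass $1/K$, but each has constant cost. For $K=\varepsilon^{-1/2}$, both routes cost $\varepsilon^{-3/2}$. This equals the cost $\varepsilon T$ of not searching when $\varepsilon=T^{-2/5}$.

## 5. Arbitrary Menus

We now drop the price structure. Let $\mathcal H$ be any nonempty family of subsets of a set $\mathcal X$. Each $p\in\mathcal H$ represents a menu of two contracts: type $x$ takes the first if $x\in p$, and the second otherwise. We add $\bot$ and two noise types.

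Let $\mathcal R_T(\mathcal H)$ be the minimax pseudo-regret against i.i.d. types, maximized over finite restrictions of $\mathcal H$ and $\mathcal X$ and over constant, announced margins. Define
$$\operatorname{disc}(m)=\max_{Y\subseteq\mathcal X,\ |Y|\le m}\ \min_{\chi:Y\to\{\pm1\}}\ \max_{p\in\mathcal H}\Big|\sum_{x\in p\cap Y}\chi(x)\Big|,\qquad \beta=\limsup_{m\to\infty}\frac{\log\operatorname{disc}(m)}{\log m}.$$

**Theorem 5.** *For every $\mathcal H$,*
$$\limsup_{T\to\infty}\frac{\log\mathcal R_T(\mathcal H)}{\log T}=\begin{cases}1/2&\text{if }\mathcal H\text{ is finite},\\[2pt] \dfrac{3-2\beta}{5-4\beta}\in\left[\tfrac35,\tfrac23\right)&\text{if }\mathcal H\text{ is infinite and has finite VC dimension},\\[6pt] 1&\text{if }\mathcal H\text{ has infinite VC dimension}.\end{cases}$$

For example, suppose a taker with a linear valuation of $d\ge2$ assets chooses between two baskets designed by the maker. The choice regions are halfspaces, for which $\beta=\frac12-\frac1{2d}$ (Alexander, 1990; Matoušek, 1995). The exponent for worst-case margins is then $(2d+1)/(3d+2)$.

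The gap above $1/2$ has an arithmetic cause. An infinite family has arbitrarily large nonsingular incidence submatrices, and their determinants are nonzero integers. This alone forces the exponent to be at least $3/5$.

## 6. Related Work

Table 1 lists the closest results, all of which concern one asset. The inventory model of Maran et al. (2026) has a different benchmark. Its buyers and sellers trade separately, so no substitution occurs.

| Feedback and source | One asset | $d\ge2$ assets | Finite market |
|---|---|---|---|
| Trades only (Cesa-Bianchi et al., 2025) | $T^{2/3}$, tight\* | N/A | N/A |
| Book (Maran and Restelli, 2026) | $T^{2/3}$ | N/A | N/A |
| Book (Vischi et al., 2026) | $T^{1/2}$, tight | N/A | N/A |
| Book (this paper) | N/A | $T^{3/5}$, tight | $T\alpha_T$, tight† |

*Table 1: Regret under adversarial market prices, up to logarithms. \*For Lipschitz valuation c.d.f.s. †For worst-case margins, under Assumption 4.*

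Finite partial-monitoring games have exponents $0$, $1/2$, $2/3$ or $1$ (Bartók et al., 2014). Lattimore (2022) constructed infinite games with every exponent in $[1/2,1]$. That work and Foster et al. (2022) describe adversarial regret through general variational quantities, which must still be evaluated in each problem. Our results give an explicit spectral answer for order-book feedback. Costly observations were studied by Cesa-Bianchi et al. (2005) and Seldin et al. (2014) for unstructured action sets. Dai et al. (2026) exploit the low variance of short intervals in single-item pricing, where lotteries make such information almost free and the rate is $\sqrt T$.

Several of our tools are borrowed. Optimizing the estimator in each round follows Lattimore and Szepesvári (2020). The estimator combines ridge regression, as in kernel bandits (Chatterji et al., 2019), with a doubly robust correction (Dudík et al., 2011). The quantity $\kappa$ is a weighted form of the effective dimension of Zhang (2005), and the update is a variant of Prod (Cesa-Bianchi et al., 2007). Dyadic factorizations and determinant bounds come from discrepancy theory (see Matoušek et al., 2020). The discretization is an $\varepsilon$-net argument (Haussler and Welzl, 1987). Theorem 4 starts from an equal-revenue distribution, as in Kleinberg and Leighton (2003).

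## 7. Conclusions

The order book matches full information when takers cannot substitute one trade for another. When they can, it has an intermediate value: the regret is $\widetilde\Theta(T^{3/5})$ for any fixed number $d\ge2$ of assets. For general two-contract menus, the exponent is set by discrepancy.

**Future works.** The logarithmic factor in Theorem 3 is exponential in $n$, and we do not know the best dependence on $n$. It is also open whether the rate $T^{3/5}$ survives inventory constraints, and whether independence across assets restores $\sqrt T$.

## Appendix A. Proofs from Section 3

**Lemma 1.** $\displaystyle\kappa(\alpha)-1=\max_\pi\min_L\max_v\big\{\|L\|_\pi^2+\|e_v\|_\pi^2/\rho_\pi(v)\big\}.$

*Proof.* Fix $\pi$ and discard the indices of weight zero. Put $X(i,j)=\sqrt{\pi(i)\pi(j)}L(i,j)$. The $\nu$-average of the expression in braces is
$$\|X\|_F^2+\|(I-X)G\|_F^2.$$
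It is minimized at $X=GG^\top(I+GG^\top)^{-1}$, with value $\sum_j\sigma_j^2/(1+\sigma_j^2)$. The average is convex in $X$ and linear in $\nu$, and its minimizers have operator norm at most one. The minimax theorem therefore exchanges $\max_\nu$ and $\min_X$. ∎

**Proof of Corollary 1.** Take $L((p,z),(p',z'))=\mathbf 1\{z=z'\}$, so that $\|L\|_\pi^2=n$. With $s=\pi\{p:c(p,v)=0\}$, we get $\|e_v\|_\pi^2=s(1-s)\le\rho_\pi(v)$. Now apply Lemma 1. ∎

**Proof of Proposition 1.** Set $B_0=\mathcal P$. While $\mu_l:=\pi(B_l)>\alpha$, let $\pi_l$ be $\pi$ conditioned on $B_l$, and let $L_l$ be the minimizer in Lemma 1 for $\pi_l$. Define
$$s_l(p)=\sum_z\sum_j\pi_l(j)L_l((p,z),j)^2,\qquad B_{l+1}=\{p\in B_l:s_l(p)>2\kappa\}.$$
The $\pi_l$-mean of $s_l$ is at most $\kappa$, so $\mu_{l+1}\le\mu_l/2$. After at most $J$ steps, we are left with a set of mass at most $\alpha$.

Let $L^\circ$ vanish on the rows of that final set. For $p\in B_l\setminus B_{l+1}$, put
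$$L^\circ((p,z),(p',z'))=L_l((p,z),(p',z'))\,\mathbf 1\{p'\in B_l\}/\mu_l.$$
On these rows, $L^\circ h_v$ computed under $\pi$ equals $L_lh_v$ computed under $\pi_l$. Also,
$$\sum_z\sum_j\pi(j)L^\circ((p,z),j)^2=s_l(p)/\mu_l.\tag{1}$$
Thus each level contributes at most $\kappa$ to $\|L^\circ\|_\pi^2$. Since $\mu_l\rho_{\pi_l}\le\rho_\pi$,
$$\|h_v-L^\circ h_v\|_\pi^2\le\alpha+\sum_l\mu_l\kappa\rho_{\pi_l}(v)\le\alpha+J\kappa\rho_\pi(v).$$

Obtain $L$ by setting to zero the entries of $L^\circ$ that exceed $2\kappa/\alpha$ in absolute value. This gives the first and third claims. By (1), for $p\in B_l\setminus B_{l+1}$,
$$\sum_z|(L-L^\circ)h_v(p,z)|\le\frac{\alpha}{2\kappa}\cdot\frac{s_l(p)}{\mu_l}\le\frac\alpha{\mu_l}.$$
Hence $\|(L-L^\circ)h_v\|_\pi^2\le\sum_l\alpha^2/\mu_l\le J\alpha$. As $\alpha\le\rho_\pi(v)$, the second claim follows:
$$\|e_v\|_\pi^2\le2(\alpha+J\kappa\rho_\pi(v))+2J\alpha\le6J\kappa\rho_\pi(v).$$
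Finally, $\|h_v\|_{\pi_l}\le1$, so Cauchy–Schwarz gives $|Lh_v(p,z)|\le\sqrt{s_l(p)}\le\sqrt{2\kappa}$. Therefore $|e_v(i)|\le1+\sqrt{2\kappa}\le3\kappa$. ∎

**Proof of Theorem 1.** If $\alpha_T\sqrt\Lambda>1/2$, the claim follows from $R_T\le2T$. So let $\alpha=\alpha_T\sqrt\Lambda$.

Let $\mathbb E_t$ condition on the past and on $(V_t,u_t)$, and write $v=V_t$. The event $(P_t,Z_t)=j\in\mathcal I$ has probability $(1-\alpha)\pi_t(j)h_v(j)$. The event $Z_t=0$ has probability $\rho_{\pi_t}(v)$. Thus $\mathbb E_t\widehat h_t=Lh_v+e_v=h_v$.

Proposition 1 gives $|\widehat h_t|\le4\kappa/\alpha$ and
$$\mathbb E_t\|\widehat h_t\|_{\pi_t}^2\le2\|L\|_{\pi_t}^2+\|e_v\|_{\pi_t}^2/\rho_{\pi_t}(v)\le8J\kappa.$$
Consequently,
$$\mathbb E_t\widehat r_t=r_t,\qquad|\eta\widehat r_t|\le\tfrac12,\qquad\mathbb E_t\sum_p\pi_t(p)\widehat r_t(p)^2\le8nJ\kappa=\alpha/\eta.$$

Let $W_t=\sum_pw_t(p)$. Using $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$, we obtain
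$$\mathbb E_t\frac{w_t(p)}{w_{t+1}(p)}=1-\eta r_t(p)\le e^{-\eta r_t(p)},\qquad \mathbb E_t\frac{W_{t+1}}{W_t}\le e^{\eta\langle\pi_t,r_t\rangle+2\eta\alpha}.$$
Apply Markov's inequality to the corresponding supermartingales. With probability at least $1-2\delta/3$, for every $p$,
$$\eta\sum_tr_t(p)-\log\frac{3N}\delta\le\log w_{T+1}(p)\le\log W_{T+1}\le\eta\sum_t\langle\pi_t,r_t\rangle+2\eta\alpha T+\log\frac{3N}\delta.$$
Moreover, $\mathbb E_tr_t(P_t)\ge\langle\pi_t,r_t\rangle-\alpha$. By Azuma–Hoeffding, with overall probability at least $1-\delta$,
$$R_T\le3\alpha T+\frac{16nJ\kappa(\alpha)}\alpha\log\frac{3N}\delta+\sqrt{2T\log(3/\delta)}.$$
To conclude, use $J\le\log_2T$, $\kappa(\alpha)\le\alpha_T^2T$ and $\sqrt T\le T\alpha_T$. ∎

Both main lower bounds use the following standard fact. Let $\mathbb P_0$ and $\mathbb P_\theta$ be laws of the interaction, where $\theta$ is random, and let $N_\theta\in[0,T]$ be a count. By Pinsker's and Jensen's inequalities,
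$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\tfrac18\quad\Longrightarrow\quad\operatorname{avg}_\theta\mathbb E_\theta N_\theta\le\operatorname{avg}_\theta\mathbb E_0N_\theta+T/4.\tag{2}$$
We bound these divergences by the chain rule and by $\mathrm{KL}(f\|g)\le\int(f-g)^2/g$.

**Proof of Theorem 2.** Write $\alpha=\alpha_T$ and $\kappa=\alpha^2T$.

If $\kappa<K_n\log T$, a lower bound of order $\sqrt T$ suffices. Let $V_t\equiv\xi_1$, and let $u_t(p,1)$ be a fresh random sign, common to all $p$. Every algorithm earns zero in expectation. The better of $\bot$ and a non-null quote earns $\Omega(\sqrt T)$ in expectation.

Now suppose $\kappa\ge K_n\log T$ and put $k=\kappa/(n\log T)$. By choosing $K_n$, we can make $k$ exceed any given function of $n$.

*Step 1: selecting quotes.* Let $\pi,\nu$ attain the maximum defining $\kappa$, and write $\rho=\rho_\pi$. Define
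$$\phi_i(v)=h_v(i)\sqrt{\nu(v)/\rho(v)},\qquad\Sigma=G^\top G=\sum_i\pi(i)\phi_i\phi_i^\top,\qquad\tau_i=\phi_i^\top(I+\Sigma)^{-1}\phi_i.$$
Then $\sum_i\pi(i)\tau_i=\kappa-1$ and $\tau_i\le1/\alpha\le\sqrt T$. Integrating tails shows that some contract $z$ satisfies
$$\frac{\kappa-1}n\le\sum_p\pi(p)\tau_{(p,z)}\le1+\frac{\log T}2\max_{s\ge1}s\,\pi\{p:\tau_{(p,z)}\ge s\}.$$
Hence there is $s\ge1$ such that $B=\{p:\tau_{(p,z)}\ge s\}$ has $s\,\pi(B)\ge k$. Note that $s\ge k$ and $\bot\notin B$.

*Step 2: perturbations.* For a signed measure $g$ on types, write $g[p',z']=\sum_{v:c(p',v)=z'}g(v)$. For $p\in B$, let
$$\theta_p=(I+\Sigma)^{-1}\phi_{(p,z)}/\tau_{(p,z)},\qquad g_p(v)=\theta_p(v)\sqrt{\nu(v)/\rho(v)}.$$
Then $g_p[p',z']=\langle\theta_p,\phi_{(p',z')}\rangle$ for $z'\ge1$, and in particular $g_p[p,z]=1$. With sums over $v$ restricted to the support of $\nu$, set
$$\chi_p=\sum_v\frac{g_p(v)^2}{\nu(v)},\qquad Q(p,p')=\sum_{z'\ge1}g_p[p',z']^2+\sum_{v:c(p',v)=0}\frac{g_p(v)^2}{\nu(v)}.$$
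Expanding $\rho$ and using $1-\alpha\ge1/2$ gives
$$\alpha\chi_p+\tfrac12\sum_{p'}\pi(p')Q(p,p')\le\theta_p^\top(I+\Sigma)\theta_p=1/\tau_{(p,z)}\le1/s.$$
Let $\pi_B$ be $\pi$ conditioned on $B$. It follows that
$$\chi_p\le1/(\alpha k),\qquad\mathbb E_{p'\sim\pi_B}Q(p,p')\le2/k.\tag{3}$$
By Cauchy–Schwarz, $(\sum_vg_p(v))^2\le(n+1)Q(p,p')$ for every $p'$. So $|\sum_vg_p(v)|\le C_n/\sqrt k$.

Let $B'=\{p'\in B:\mathbb E_{p\sim\pi_B}Q(p,p')\le4/k\}$. By (3) and Markov's inequality, $\pi_B(B')\ge1/2$. If $\lambda$ denotes $\pi$ conditioned on $B'$, then
$$\mathbb E_{p\sim\lambda}Q(p,p')\le8/k\qquad\text{for all }p'\in B'.\tag{4}$$

*Step 3: instances.* Let $\varepsilon=\varepsilon_0\sqrt{k/T}$, where $\varepsilon_0\le1$ is a small constant depending on $n$. Define
$$\nu_0=\frac\nu2+\frac1{2n}\sum_{z'=1}^n\delta_{\xi_{z'}},\qquad\omega_p=(-\varepsilon g_p-\nu_0/2)_+,\qquad\nu_p=\frac{\nu_0+\varepsilon g_p+\omega_p}{1+\gamma_p},$$
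where $\gamma_p$ makes $\nu_p$ a probability distribution.

Pointwise, $\omega_p\le\varepsilon|g_p|$. The inequality $(y-b)_+\le y^2/(4b)$ also gives $\omega_p\le\varepsilon^2g_p^2/\nu$ on the support of $\nu$. Since $\alpha^2T\ge1$, (3) yields
$$\sum_v\omega_p(v)\le\varepsilon^2/(\alpha k)\le\varepsilon/\sqrt k.$$
Therefore $|\gamma_p|\le C_n\varepsilon/\sqrt k\le1/2$, and $\nu_p\ge\nu_0/3$. Furthermore,
$$|\nu_p-\nu_0|\le4\varepsilon|g_p|+2|\gamma_p|\nu_0,\qquad\Big|(\nu_p-\nu_0)[p',z']-\frac{\varepsilon g_p[p',z']}{1+\gamma_p}\Big|\le\frac{C_n\varepsilon}{\sqrt k}.\tag{5}$$

For $p'\in B'$, each contract has $\nu_0$-probability at least $1/(2n)$. By (5), the divergence between the feedback laws of $p'$ under $\nu_0$ and $\nu_p$ is at most $C_n\varepsilon^2(Q(p,p')+1/k)$. For every other quote, (3) and (5) bound it by $\mathrm{KL}(\nu_0\|\nu_p)\le C_n\varepsilon^2/(\alpha k)$.

*Step 4: margins.* Set $u(p',z)=1/(2n\,\nu_0[p',z])\in[1/(2n),1]$ for $p'\in B'$, and set all other margins to zero. Under $\nu_0$, the quotes in $B'$ have mean reward $1/(2n)$ and all others earn zero.

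Call $p'$ *close* to $p$ if $p'\in B'$ and $Q(p,p')>(32n)^{-2}$. For large $k$, (5) has two consequences under $\nu_p$, for $p\in B'$:

- The quote $p$ has mean reward at least $1/(2n)+\varepsilon/(4n)$.
- Every quote that is not close to $p$ has mean reward at most $1/(2n)+\varepsilon/(8n)$.

By (4), any fixed quote is close to $p\sim\lambda$ with probability at most $8(32n)^2/k\le1/4$.

*Step 5: conclusion.* Suppose that, under $\nu_0$, the algorithm plays outside $B'$ more than $\alpha T$ times in expectation. Then its pseudo-regret exceeds $\alpha T/(2n)$, and we are done.

Otherwise, the chain rule and (4) give
$$\mathbb E_{p\sim\lambda}\mathrm{KL}(\mathbb P_0\|\mathbb P_p)\le C_n\varepsilon^2\Big(\frac{9T}k+\frac{\alpha T}{\alpha k}\Big)=10C_n\varepsilon_0^2\le\frac18.$$
By (2), for some $p$, the expected number of rounds close to $p$ under $\nu_p$ is at most $T/2$. The pseudo-regret is then at least
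$$\frac{\varepsilon T}{16n}=\frac{\varepsilon_0\,T\alpha_T}{16n\sqrt{n\log T}}.\qquad∎$$

## Appendix B. Proofs from Section 4

**Lemma 2 (Discretization).** *Let the types be i.i.d. Suppose the non-null quotes induce at most $\Pi$ choice patterns on any $T$ types. Suppose also that they split into at most $\Pi$ known cells, within each of which margins always differ by at most $1/T$. After $m=\lceil\sqrt T\rceil$ withdrawals, the maker can select at most $\Pi^2+1$ quotes with the following property. With probability at least $1-\delta$, $R_T$ exceeds the regret against the selected quotes in the remaining rounds by at most $m+1+2\sqrt T\log(\Pi^2/\delta)$.*

*Proof.* Call two quotes equivalent if they share a cell and induce the same choices on $V_1,\dots,V_m$. Select $\bot$ and one quote from each class.

Generate the types by drawing $T$ samples and then ordering them uniformly at random. Given the samples, pairs of quotes define at most $\Pi^2$ disagreement sets. A fixed set of size $s$ misses the first $m$ positions with probability at most $e^{-sm/T}$. Hence, with probability at least $1-\delta$, all equivalent pairs disagree in at most $\sqrt T\log(\Pi^2/\delta)$ rounds.

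Each disagreement costs at most $2$, and every other round costs at most $1/T$. The initial withdrawals cost at most $m$. ∎

**Proof of Theorem 3.** (a) Fix $z\ge1$ and $z'\in\{0,\dots,n\}\setminus\{z\}$. Sort the non-null quotes by $p_z-p_{z'}$. For each type, the quotes at which $z$ beats $z'$ form a prefix of this order.

Build a binary tree with $\ell$ levels over the sorted list. Each quote lies in $\ell$ nodes, and each prefix is a disjoint union of at most $\ell$ nodes. The indicator that $z$ beats $z'$ is therefore the inner product of a vector depending on $p$ and a vector depending on $v$. Both have squared norm at most $\ell$.

Taking tensor products over the $n$ values of $z'$ gives
$$h_v(p,z)=\langle f_z(p),f'_z(v)\rangle,\qquad\|f_z(p)\|^2\le\ell^n,\quad\|f'_z(v)\|^2\le\ell^n,$$
where $f_z(\bot)=0$. The block of $G$ for contract $z$ thus factors as $XY^\top$, with $\|X\|_F^2\le\ell^n$ and $\|Y\|_F^2\le\ell^n/\alpha$. Its nuclear norm is at most $\ell^n/\sqrt\alpha$.

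Summing over the blocks and using $\sigma^2/(1+\sigma^2)\le\sigma/2$, we get
$$\kappa(\alpha)\le1+\frac{n\ell^n}{2\sqrt\alpha}\le\frac{n\ell^n}{\sqrt\alpha}.$$
Hence $\alpha_T\le(n\ell^n/T)^{2/5}$, and Theorem 1 applies.

(b) On $T$ types, each pairwise comparison has at most $T+1$ patterns as $p$ varies. There are $n(n+1)/2$ comparisons. With cubes of side $1/T$ as cells, Lemma 2 applies with $\Pi=(2T+1)^{n^2}$.

Run PTCB on the selected quotes, padding the horizon to $T$ with rounds of zero margin. Since $\ell\le C_n\log T$, the claim follows from Lemma 2 and part (a), each used with confidence $\delta/2$. ∎

**Proof of Theorem 4.** First let $d=2$. The maker earns $a_i$ when the taker buys asset $i$, and at most zero otherwise.

*Step 1: the base law $\nu_0$.* With probability $9/10$, the taker is an *anchor*, uniform on $[0,\frac1{10}]\times[\frac15,\frac14]$. Otherwise she is a *switcher*, with valuations $(Y+W,Y)$. Here $Y$ is uniform on $[\frac14,\frac12]$, and $W\in[\frac18,\frac12]$ is independent of $Y$, with survival function
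$$S(s)=\frac1{8s}\ \text{ on }\left[\tfrac18,\tfrac14\right],\qquad S(s)=1-2s\ \text{ on }\left[\tfrac14,\tfrac12\right].$$
We have $sS(s)\le1/8$ for all real $s$, with equality on $[\frac18,\frac14]$. The density $f_0$ of $\nu_0$ equals $180$ on the anchor region and lies in $[0.8,3.2]$ on the switcher region.

Call a quote *quiet* if almost every switcher buys, and *revealing* otherwise. Anchors have lower valuations than switchers in both coordinates. Under a revealing quote, therefore, no anchor buys, and the mean reward is at most $1/10$.

Consider a quiet quote with *gap* $s=a_1-a_2$. A switcher pays $a_2+sS(s)\le a_2+1/8$ on average. An anchor who does not buy asset 2 pays at most $1/10$. There are three cases:

- If $a_2\le1/5$, an anchor pays at most $1/5$.
- If $a_2=1/5+y$ with $0<y\le1/20$, an anchor pays on average at most $(1-20y)a_2+2y\le1/5-y$.
- If $a_2>1/4$, the total mean reward is at most $0.09+0.1$.

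In every case, the mean reward is at most $r^*=1/5+1/80$. Equality holds for zero bids, $a_2=1/5$ and any gap in $[\frac18,\frac14]$.

*Step 2: perturbations that preserve both marginals.* Let $K=\lceil T^{1/5}\rceil\ge2$, $\Delta=1/(16K)$ and $\varepsilon=\varepsilon_0T^{-2/5}$, where $\varepsilon_0$ is a small absolute constant. For $k=1,\dots,K$, let $s_k=3/16+(k-1)\Delta$ and $I_k=(s_k,s_k+\Delta)$.

Fix smooth functions $\psi$ and $\zeta$, compactly supported in $(0,1)$ and $(\frac14,\frac38)$ respectively, with $\psi'(1/2)=1$ and $\int\zeta=1$. Define
$$\Phi_k(v_1,v_2)=\varepsilon\Delta\,\psi\Big(\frac{v_1-v_2-s_k}\Delta\Big)\zeta(v_2),\qquad f_k=f_0+\partial_1\partial_2\Phi_k.$$
The perturbation has integral zero. Its support lies in the switcher region and has area at most $\Delta$. We have $|\partial_i\Phi_k|\le C\varepsilon$, and $|\partial_1\partial_2\Phi_k|\le C\varepsilon/\Delta\le0.4$ for small $\varepsilon_0$. So $f_k$ is the density of a law $\nu_k$, with $f_0/2\le f_k\le180$ and
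$$\mathrm{KL}(\nu_0\|\nu_k)\le C\varepsilon^2K.\tag{6}$$

*Step 3: feedback of a quiet quote with gap $s$.* A switcher either buys asset 1 and displays $v_2=y$, or buys asset 2 and displays $v_1=x$. Integrating out the hidden coordinate, the densities of these two observations change by
$$-\partial_2\Phi_k(y+s,y)\qquad\text{and}\qquad-\partial_1\Phi_k(x,x-s).\tag{7}$$
If $s\notin I_k$, both expressions vanish, and the feedback divergence is zero.

If $s\in I_k$, they are $O(\varepsilon)$, and they vanish unless $y$, respectively $x-s$, lies in $(\frac14,\frac38)$. On that range, the first base density is at least $0.4\,S(s)\ge1/5$. The second is at least $0.8/16$, counting only the switchers with $W\in(s-\frac1{16},s)$. The feedback divergence is therefore at most $C\varepsilon^2$.

*Step 4: rewards.* Integrating the first expression in (7) over $y$ shows that a mass $\varepsilon\psi'((s-s_k)/\Delta)$ moves from asset 2 to asset 1. The mean reward of a quiet quote changes by $s$ times this amount.

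Under $\nu_k$, the best mean reward is thus at least $r^*+\varepsilon/8$, as the midpoint of $I_k$ shows. Quiet quotes with $s\notin I_k$ still earn at most $r^*$. Revealing quotes still earn at most $1/10$.

*Step 5: conclusion.* Let $N_{\rm rev}$ count the revealing rounds, and let $N_k$ count the quiet rounds with gap in $I_k$. If $\mathbb E_0N_{\rm rev}>T^{3/5}$, the pseudo-regret under $\nu_0$ exceeds $T^{3/5}/10$.

Otherwise, (6) and Step 3 give
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le C\varepsilon^2\Big(\frac TK+KT^{3/5}\Big)\le3C\varepsilon_0^2\le\frac18.$$
By (2), some $k$ has $\mathbb E_kN_k\le T/K+T/4\le3T/4$. The pseudo-regret under $\nu_k$ is then at least $\varepsilon T/32=\varepsilon_0T^{3/5}/32$.

For $d>2$, give the extra assets valuation zero. Trading them has a type-independent surplus and earns the maker at most zero. The proof is unchanged if "buys" is read as "buys asset 1 or 2". ∎

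## Appendix C. Proofs from Section 5

In this appendix, constants may depend on $\mathcal H$ and on the exponent $\gamma$ below. Let $D_k$ be the maximum of $|\det A|^{1/k}$ over the $k\times k$ submatrices $A$ of the incidence matrix of $\mathcal H$. We use three published facts about an infinite family of finite VC dimension.

- **(F1)** $D_k\le2\operatorname{disc}(k)$ (Lovász et al., 1986).
- **(F2)** For $m\ge2$, $\operatorname{disc}(m)\le C\log^{3/2}(m)\max_{k\le m}D_k$. Matoušek (2013) proves this with the factor $O(\log(rm)\sqrt{\log m})$ for $r$ sets on $m$ points, and Sauer's lemma makes $r$ polynomial in $m$.
- **(F3)** $\beta<1/2$. Indeed, a family with $O(m^q)$ traces on $m$ points, where $q>1$, has discrepancy $O(m^{1/2-1/(2q)})$ (Matoušek, 1995).

Also $\beta\ge0$, since $\operatorname{disc}(m)\ge1$.

**Proof of Theorem 5.**

*Finite families.* The rank of $G$ is at most $2|\mathcal H|$, so $\kappa$ is bounded. Theorem 1 with $\delta=1/T$ gives $\widetilde O(\sqrt T)$.

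For the lower bound, give the two contracts margins $1$ and $-1$. Let the type be $\xi_1$ with probability $\frac12\pm\frac1{8\sqrt T}$, and $\xi_2$ otherwise. The sign decides whether trading or withdrawing is better, by $1/(4\sqrt T)$ per round. Even with $T$ fully observed samples, the sign is misjudged with constant probability. This gives $\Omega(\sqrt T)$.

*Infinite VC dimension.* Shatter $8T$ points, and keep one quote for each subset of size $4T$. Give the contracts margins $1$ and $0$. Let the types be uniform on a uniformly random subset of size $4T$, so that the best quote earns $1$ per round.

A type repeats an earlier one with probability at most $1/4$. Given the past, a new type is uniform over the at least $7T$ points not yet drawn. So any algorithm earns at most $1/4+4/7<1$ per round in expectation.

*Infinite families of finite VC dimension: upper bound.* Fix $\gamma\in(\beta,1/2)$, a finite submarket, and distributions $\pi,\nu$. Let $E(p,x)=\sqrt{\pi(p)\nu(x)}\,\mathbf 1\{x\in p\}$.

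By Cauchy–Binet, the squared $k\times k$ minors of $E$ sum to the $k$-th elementary symmetric polynomial of its squared singular values. That polynomial is at least $\sigma_k(E)^{2k}$. On the other hand, the products of $k$ distinct weights of $\pi$ sum to at most $1/k!$, and likewise for $\nu$. Hence $\sigma_k(E)^{2k}\le D_k^{2k}/(k!)^2$, and (F1) gives
$$\sigma_k(E)\le eD_k/k\le Ck^{\gamma-1}.$$

In this market, $\rho_\pi$ is a constant that is at least $\alpha$. Apart from zero rows and columns, $\sqrt{\rho_\pi}\,G$ equals $E$ stacked on $-E$, plus a matrix of rank at most three. One rank comes from taking complements and two come from the noise types. Therefore
$$\kappa(\alpha)\le4+\sum_{k\ge1}\min\{1,Ck^{2\gamma-2}/\alpha\}\le C\alpha^{-1/(2-2\gamma)}.$$
Every finite submarket thus has $T\alpha_T\le CT^{(3-2\gamma)/(5-4\gamma)}$.

Group the quotes by rounding their two margins to multiples of $1/T$. By Sauer's lemma, Lemma 2 applies with $\Pi$ polynomial in $T$. Combine it with Theorem 1 at $\delta=1/T$, and let $\gamma\downarrow\beta$.

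*Infinite families of finite VC dimension: lower bound.* Let $\gamma=0$ or $0<\gamma<\beta$. We claim that $D_k\ge k^\gamma$ for infinitely many $k$.

For $\gamma>0$, the contrary would give $\beta\le\gamma$ by (F2). For $\gamma=0$, note that a vector space of dimension $r$ contains at most $2^r$ zero-one vectors. The incidence matrix therefore has infinite rank. It has a nonsingular submatrix of every order $k$, whose determinant is a nonzero integer. This proves the claim.

For such a $k$, take a $k\times k$ submatrix $A$ with $|\det A|\ge k^{\gamma k}$, and consider the corresponding submarket. Let $\pi$ and $\nu$ be uniform on the rows and columns of $A$, and let $\alpha=k^{2\gamma-2}$. Then $G$ contains $A/k^\gamma$ as a submatrix, so $\prod_{j\le k}\sigma_j\ge1$. Since $1+\sigma^2\ge2\sigma$,
$$\sum_{j\le k}\log(1+\sigma_j^2)\ge k\log2.$$
We have $\sigma_j^2\le1/\alpha\le k^2$, and $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ for $y\ge0$. It follows that $\kappa(\alpha)\ge k/(C\log k)$.

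With this same constant, take $T=\lfloor k^{5-4\gamma}/(C\log k)\rfloor$. Then $\kappa(\alpha)\ge\alpha^2T$, so $\alpha_T\ge\alpha$. In particular, $\kappa(\alpha_T)\ge\alpha^2T$ exceeds $K_2\log T$ for large $k$. The second statement of Theorem 2 now gives
$$\mathcal R_T(\mathcal H)\ge\frac{Tk^{2\gamma-2}}{C\sqrt{\log T}}=T^{(3-2\gamma)/(5-4\gamma)-o(1)}$$
along an infinite sequence of horizons. Take $\gamma=0$ if $\beta=0$, and let $\gamma\uparrow\beta$ otherwise. ∎
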